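# An inexact semismooth Newton method for parabolic optimal control with a bounded number of stored states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sketched semismooth Newton method of Alshehri, Antil, Herberg and Kouri converges locally superlinearly if the sketch can be refined without limit. This may take as much memory as the whole state trajectory. We remove that requirement for implicit Euler discretizations of uniformly parabolic equations with Lipschitz nonlinearities, local couplings, quasi-uniform meshes of width $h$, and polynomially many time steps. For smooth data and uniformly invertible generalized Jacobians, our method converges locally q-quadratically. It stores the equivalent of a bounded number of states, with a word length proportional to $\log(\text{problem size}/\text{residual})$. If subdomain solves are charged in proportion to their size, each gradient or Hessian-vector product costs a bounded number of forward solves while this logarithm is at most $h^{-1/3}$. At higher accuracy the factor is at most doubly logarithmic in $1/h$. Classical checkpointing cannot keep both storage and recomputation bounded.

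**Keywords:** Semismooth Newton, inexact gradients, sketching, checkpointing, data assimilation, parabolic optimal control

## 1. Introduction

We study the memory that a semismooth Newton method needs to solve

$$
\begin{aligned}
&\min_{u_i\in\mathbb R^{n_s},\ z\in\mathbb R^{n_z}}\ \sum_{i=1}^{n_t}f_i(u_i,z)\\
&\text{subject to}\quad \mathbf M(u_i-u_{i-1})+\tau A_i(u_i,z)=0,\qquad g_{\rm eq}(z)=0,\qquad g_{\rm in}(z)\le0 .
\end{aligned}\tag{1.1}
$$

Here $z$ collects the controls, $u_0$ is given, $\tau=1/n_t$, $\mathbf M$ is a mass matrix, and $A_i$ is a discrete elliptic operator, possibly nonlinear. The adjoint equation consumes the states in reverse order. Keeping them takes $n_sn_t$ numbers, which dominates the memory for initial, boundary and low-dimensional controls.

Alshehri, Antil, Herberg and Kouri [1], building on [2], replace the trajectory by a randomized low-rank sketch. Their main result [1, Th. 4.12] gives local q-superlinear convergence if the rank is raised until the sketch satisfies the state equation up to $\|\widetilde F\|^{1+\beta}$. Here $\widetilde F$ is the computed optimality residual and $\beta>0$. They assume that this is always possible [1, As. 4.11] and do not bound the rank. For a forced heat equation, their test can require full rank once the residual is polynomially small (Example 5.2). Error control for another form of lossy compression is developed in [3].

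Checkpointing trades memory for recomputation. With $s$ stored states and at most $t$ repetitions of each step, it reverses at most $\binom{s+t}{s}$ steps [4,5]. If either storage or recomputation is bounded, the other therefore grows like a power of $n_t$. Compressed checkpoints [6] multiply $s$ by the compression factor. Backward integration avoids storage for reversible models [7], but under dissipation it is unstable and has to be restarted from checkpoints [8].

Our main result, Theorem 4.4, shows that parabolic problems admit bounded storage and bounded recomputation together. Under Assumption 2.1 it replaces [1, As. 4.11] by a storage bound and gives local q-quadratic convergence. The table compares the resources for one gradient. In it, $\ell_k$ is the logarithm of problem size over current residual, and work is counted as in Section 2.2.

| Method | Storage, in states | Work, in forward solves |
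|---|---|---|
| Adaptive sketching [1] | up to order $n_t$ | $O(1)$, plus sketching |
| Checkpointing, $s$ fixed [5] | $s$ | order $n_t^{1/s}$ |
| Balanced checkpointing [4] | $O(\log n_t)$ | $O(\log n_t)$ |
| Theorem 4.4, $\ell_k\le h^{-1/3}$ | $O(1)$ | $O(1)$ |
| Theorem 4.4, any accuracy | $O(1)$ | $O(\log\log n_s)$ |

The construction records a checkpoint as a short list of coarse corrections that steer a second simulation onto the first. The longer this simulation may run, the coarser the corrections can be. In a recursive schedule, the memory used on the different levels then sums geometrically. On short time windows, where coarse corrections save little, we use spatial locality or backward integration.

Several ingredients are known. Recovery of a dissipative trajectory from coarse data goes back to determining modes [9] and data assimilation [10,11]. Observers with shrinking quantizers appear in [12]. Re-simulation from coarse data is used for compression in [13] and suggested for adjoints in [14]. Overlapping subdomains on short time windows appear in [15,16], and our weighted estimate uses the conjugation argument of [17]. The recursion follows [4], and short backward runs follow [8]. To our knowledge, the combined schedule and its bounds are new. Unlike [1], we need parabolic structure.

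Section 2 fixes the assumptions and the cost model. Section 3 treats the Newton iteration. Section 4 constructs the gradient routine and proves the main theorem. Section 5 verifies the assumptions for finite elements. Two technical proofs are given in the appendices.

## 2. Problem formulation and stability estimates

The norm $\|\cdot\|$ is Euclidean, $\|v\|_{\mathbf M}^2=v^\top\mathbf Mv$, and $A_{i,j}$ is the $j$th component of $A_i$. All functions in (1.1) are assumed to have locally Lipschitz second derivatives. We fix a space dimension $d\ge1$ and an open set $Z_0$ of controls, and put $h=n_s^{-1/d}$.

**Assumption 2.1.** There are $c_0,R\ge1$ and a norm $\|\cdot\|_V$ such that $4c_0\le n_t\le n_s^{c_0}$ and the following hold for all $i$, all $u,v\in\mathbb R^{n_s}$ and all $z\in Z_0$.

(a) *Parabolicity.* The matrix $\mathbf M$ is symmetric with spectrum in $[1/c_0,c_0]$, and $B=d_uA_i(u,z)$ satisfies
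$$v^\top Bv\ge\|v\|_V^2-c_0\|v\|_{\mathbf M}^2,\qquad \|B\|\le c_0h^{-2}.\tag{2.1}$$

(b) *Coarse approximation.* For every integer $r\ge1$ there is a matrix $\Upsilon_r$ with at most $r$ rows, which are orthonormal, such that $\Pi_r=\Upsilon_r^\top\Upsilon_r$ satisfies $\|v-\Pi_rv\|\le c_0r^{-1/d}\|v\|_V$.

(c) *Locality.* Each index $j$ has a position $\xi_j\in\mathbb R^d$, and at most $c_0$ indices lie in any unit cube. Call $j,j'$ neighbors if $|\xi_j-\xi_{j'}|_\infty\le1$. Then $\mathbf M_{jj'}=0$ unless $j,j'$ are neighbors. Moreover, $f_i=\sum_jf_{i,j}$, and $A_{i,j}$ and $f_{i,j}$ depend on $u$ only through its entries at neighbors of $j$.

(d) *Size of the data.* We have $\|u_0\|\le R$ and $|A_{i,j}(0,z)|\le R$. The gradients of $A_{i,j}$ and $f_{i,j}$ with respect to $(u,z)$ have norm at most $R$ at $u=0$ and are $R$-Lipschitz in $u$.

No regularity in time and no decay of the singular values of the trajectory is assumed. We set
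$$\nu=\tau h^{-2},\qquad N=n_sR .$$
The letter $C$ and the symbol $\lesssim$ refer to constants that depend only on $c_0$ and $d$. The algorithms may use the values of $c_0$, $d$ and $R$.

Call a matrix *admissible* if it satisfies (2.1) and couples only neighbors. Averages and transposes of the Jacobians $d_uA_i$ are admissible. The following lemma is proved in Appendix A.

**Lemma 2.2.** *Let Assumption 2.1 hold, let $1\le n\le n_t$, and let $B_1,\dots,B_n$ be admissible. Suppose that $e_i$ and $\rho_i$ vanish outside an index set $\mathcal I$ and that*
$$\mathbf M(e_i-e_{i-1})+\tau B_ie_i=\rho_i,\qquad i=1,\dots,n,$$
*holds in the rows belonging to $\mathcal I$. There is $\gamma_0=\gamma_0(c_0,d)\in(0,1]$ for which the following hold.*

*(i) Let $\varphi:\mathbb R^d\to\mathbb R$ be 1-Lipschitz for $|\cdot|_\infty$, let $0\le\gamma\le\gamma_0/(1+\nu n)$, and let $G=\operatorname{diag}(e^{-\gamma\varphi(\xi_j)})$. Then*
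$$\max_i\|Ge_i\|\lesssim\|Ge_0\|+\sum_i\|G\rho_i\| .$$

*(ii) If all $\rho_i$ vanish, then $\tau\sum_{i\ge1}\|e_i\|_V^2\lesssim\|e_0\|^2$.*

Fix $z\in Z_0$. The map $u\mapsto\mathbf Mu+\tau A_i(u,z)$ is Lipschitz and strongly monotone, as is its restriction to any index set. The state equation therefore defines a bijection $u_i=S_i(u_{i-1})$, with
$$S_i^{-1}(u)=u+\tau\mathbf M^{-1}A_i(u,z).$$
A *trajectory* starting at time $a$ is a sequence with $y_i=S_i(y_{i-1})$ for $a<i\le n_t$. The difference of two trajectories solves the equation of Lemma 2.2 with averaged Jacobians and $\rho_i=0$. Hence there is $c_1=c_1(c_0,d)\ge1$ with

$$\|y_i-y_i'\|\le c_1\|y_a-y_a'\|,\tag{2.2}$$
$$\tau\sum_{i>a}\|(I-\Pi_r)(y_i-y_i')\|^2\le c_1^2r^{-2/d}\|y_a-y_a'\|^2,\tag{2.3}$$
$$\|S_i^{-1}(u)-S_i^{-1}(v)\|\le(1+c_1\nu)\|u-v\|.\tag{2.4}$$

### 2.1. Optimality system

Let $\hat f(z)$ be the reduced objective. With $p_{n_t+1}=0$, the adjoint equation and the gradient are

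$$\mathbf M(p_i-p_{i+1})+\tau\,d_uA_i(u_i,z)^\top p_i=-\nabla_uf_i(u_i,z),\tag{2.5}$$
$$\nabla\hat f(z)=\sum_{i=1}^{n_t}\sum_{j=1}^{n_s}\big[\nabla_zf_{i,j}(u_i,z)+\tau\,p_{i,j}\nabla_zA_{i,j}(u_i,z)\big].\tag{2.6}$$

By Lemma 2.2(i) with $\gamma=0$ and Assumption 2.1(d), we can fix an integer $\Lambda\le N^C$ such that $\|u_i\|,\|p_i\|\le\Lambda-1$ for all $i$ and all $z\in Z_0$.

As in [1], we fix $\kappa>0$, put $x=(z,\lambda,\mu)$, and write the KKT conditions as
$$F(x):=\begin{bmatrix}\nabla\hat f(z)+\nabla g_{\rm eq}(z)\lambda+\nabla g_{\rm in}(z)\mu\\ g_{\rm eq}(z)\\ \max\{0,\mu+\kappa g_{\rm in}(z)\}-\mu\end{bmatrix}=0.\tag{2.7}$$
The states enter $F$ and its Clarke Jacobian $\partial^{cl}F$ only through $\nabla\hat f$ and $\nabla^2\hat f$.

### 2.2. Storage, work and rounding

Rounding must be part of the model. In exact arithmetic one could apply the maps $S_i^{-1}$ all the way back from the final time, although this may amplify errors exponentially.

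The basic operations are one state step, one inverse step, one adjoint step, the summation in (2.6) for one $i$, products with $\Upsilon_r$ and $\Upsilon_r^\top$, and vector arithmetic. We use the following conventions.

- Each operation, and each formula evaluated in Algorithm 2, is a deterministic fixed-point routine with absolute error at most a prescribed $\delta$. It uses $O(n_s)$ numbers of workspace. On vectors of norm at most $N^C$, its word length is $O(\log(N/\delta))$.
- Each operation costs one *unit*, so a forward solve costs $n_t$ units. An operation restricted to $n'$ unknowns costs $n'/n_s$ units. This is appropriate for solvers whose cost grows at least linearly with the number of unknowns.
- Read-only problem data are not counted as storage. Vectors of the size of $x$ are counted separately, and their arithmetic is treated as exact, as in [1].

By (2.2) and telescoping, a computed forward run stays within
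$$\eta:=c_1n_t\delta\tag{2.8}$$
of the trajectory with the same starting vector.

## 3. Semismooth Newton with inexact gradients

Suppose that for $z\in Z_0$ and $0<\epsilon\le1$ we can compute $\mathbf g_\epsilon(z)$ with $\|\mathbf g_\epsilon(z)-\nabla\hat f(z)\|\le\epsilon$. Let $\widetilde F$ denote (2.7) with $\mathbf g_\epsilon$ in place of $\nabla\hat f$. For $J\in\partial^{cl}F(x)$, let $\widetilde J[s]$ and $\widetilde J^\top[s]$ denote $Js$ and $J^\top s$ with each product $\nabla^2\hat f(z)v$, $v\ne0$, replaced by
$$\frac{\|v\|}{\sqrt\epsilon}\Big(\mathbf g_\epsilon\big(z+\sqrt\epsilon\,v/\|v\|\big)-\mathbf g_\epsilon(z)\Big).\tag{3.1}$$

**Algorithm 1** (Inexact semismooth Newton method). Given $x^0$, repeat for $k=0,1,\dots$:

1. Set $\epsilon=1/4$ and evaluate $\widetilde F$ at $x^k$. While $\epsilon>\|\widetilde F\|^4$, replace $\epsilon$ by $\epsilon^2$ and evaluate again.
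2. Select $J=J(x^k)\in\partial^{cl}F(x^k)$.
3. Find $s^k$ with $\|\widetilde J[s^k]+\widetilde F\|\le\|\widetilde F\|^2$.
4. Set $x^{k+1}=x^k+s^k$.

In practice one stops when $\|\widetilde F\|+\epsilon$ is below a tolerance. The next result is a standard inexact Newton argument [18,19]. We include it because we need a lower bound on $\epsilon$ and a linear solver with small memory.

**Proposition 3.1.** *Let Assumption 2.1 hold and let $F(\bar x)=0$ with $\bar z\in Z_0$. Suppose that $\|J(x)^{-1}\|\le C_J$ near $\bar x$. If $x^0$ is close enough to $\bar x$, then Algorithm 1 either reaches $\bar x$ or converges to it q-quadratically. If $x^k\ne\bar x$, iteration $k$ uses only tolerances $\epsilon\ge(\|F(x^k)\|/2)^8$, and it can be carried out with a bounded number of vectors of the size of $x$.*

**Proof.** Here $c$ denotes constants that may depend on the problem. Near $\bar x$, the map $F$ is a continuous selection of finitely many maps that vanish at $\bar x$ and have Lipschitz derivatives. Each $J\in\partial^{cl}F(x)$ is a convex combination of the derivatives of those that agree with $F$ at $x$ [20, Ch. 2]. Thus
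$$\|F(x)-J(x-\bar x)\|\le c\|x-\bar x\|^2 .\tag{3.2}$$
In particular, $\bar x$ is the only zero in a small ball around it. Shrink the ball so that $\|F\|\le1/4$ there, and let $x=x^k\ne\bar x$ belong to it.

Step 1 ends because $\widetilde F\to F(x)\ne0$ as $\epsilon\to0$. Every trial has $\|\widetilde F\|\le1/2$, so the first one fails. For the final $\epsilon$, the preceding failure gives
$$\|F(x)\|\le\epsilon^{1/8}+\epsilon^{1/2}\le2\epsilon^{1/8},$$
which is the claimed bound. The final value $\phi=\|\widetilde F\|$ satisfies $|\phi-\|F(x)\||\le\phi^4\le\phi/8$, so $\phi\le c\|x-\bar x\|$. Since $\sqrt\epsilon\le\phi^2$, the points in (3.1) lie in $Z_0$ if the ball is small. Taylor's theorem then gives
$$\|\widetilde J[s]-Js\|+\|\widetilde J^\top[s]-J^\top s\|\le c\phi^2\|s\|.\tag{3.3}$$

For Step 3, fix $\omega>0$ with $\omega\|J\|^2\le1$ on the ball. Starting from $s=0$, iterate
$$s^+=s-\omega\widetilde J^\top\big[\widetilde J[s]+\widetilde F\big].$$
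With $s_*=-J^{-1}\widetilde F$, we obtain from (3.3) that
$$\|s^+-s_*\|\le(1-\omega C_J^{-2}+c\phi^2)\|s-s_*\|+c\phi^3 .$$
For small $\phi$, the left side of the test in Step 3 is at most $c\phi^3\le\phi^2$ after $O(\log(1/\phi))$ repetitions. This takes a bounded number of vectors.

Finally, any $s$ that passes the test satisfies $\|Js+F(x)\|\le2\phi^2+c\phi^2\|s\|$. For small $\phi$ this implies $\|s\|\le c\phi$, and hence $\|Js+F(x)\|\le c\phi^2$. Together with (3.2), this yields $\|x+s-\bar x\|\le c\|x-\bar x\|^2$. Induction on a sufficiently small ball completes the proof. □

## 4. Application of Algorithm 1 with bounded state storage

It remains to construct $\mathbf g_\epsilon$. Throughout this section Assumption 2.1 holds and $z\in Z_0$ is fixed.

### 4.1. Sketched checkpoints

Let $q\ge2$ and $K,w\ge1$ be integers, and set
$$r=r(w)=\Big\lceil\big(16c_1^2q^2n_t/w\big)^{d/2}\Big\rceil,\qquad E_k=\Lambda q^{-k},\qquad \Delta_k=\frac{E_k}{2\lceil\sqrt r\,\rceil}.\tag{4.1}$$
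The next algorithm accompanies a computed run $\tilde y_i$ for $Kw$ steps. It advances a second vector $v$ and corrects it whenever the discrepancy is visible in the sketch.

**Algorithm 2** (Recording a checkpoint). Set $v=0$ and $k=1$. For $i=a+1,\dots,a+Kw$:

1. Replace $v$ by $S_i(v)$.
2. If $k\le K$ and $\|(I-\Pi_r)(\tilde y_i-v)\|\le E_k/2$, do the following:
   - Compute $\Upsilon_r(\tilde y_i-v)$ and round it to the nearest vector $\Delta_k\mathbf n_k$ with $\mathbf n_k$ integral.
   - Record $(i,\mathbf n_k)$.
   - Replace $v$ by $v+\Delta_k\Upsilon_r^\top\mathbf n_k$ and increase $k$ by one.

To *replay* the record, repeat the operations on $v$ using the recorded pairs. This needs no access to $\tilde y$. Since the routines are deterministic, it reproduces the final $v$ exactly.

**Lemma 4.1.** *Let $a+Kw\le n_t$ and $\eta\le E_K/16$. Let $y$ be a trajectory with $\|y_a\|\le\Lambda$, and let $\|\tilde y_i-y_i\|\le\eta$. Then the final vector of Algorithm 2 satisfies $\|v-y_{a+Kw}\|\le2c_1E_K$. The record occupies at most $CK(r\log q+\log n_t)$ bits.*

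**Proof.** Put $i_0=a$. We show by induction that correction $k\le K$ takes place at a time $i_k\le i_{k-1}+w$ and leaves $\|v-y_{i_k}\|\le E_k$. The error bound holds for $k=0$.

Let $y'$ be the trajectory starting from $v$ at time $i_{k-1}$, and put $e_i=y_i-y_i'$. By (2.3) and (4.1), one of the next $w$ indices satisfies
$$\|(I-\Pi_r)e_i\|^2\le\frac{n_t}{w}\,c_1^2r^{-2/d}E_{k-1}^2\le\frac{E_k^2}{16}.$$
Until the next correction, $\tilde e_i:=\tilde y_i-v$ is within $2\eta$ of $e_i$. At that index the computed test value would be at most $E_k/4+3\eta\le E_k/2$. So the correction takes place then or earlier.

At the time of the correction,
$$\|(I-\Pi_r)\tilde e_i\|\le E_k/2+\eta,\qquad \|\Upsilon_r\tilde e_i-\Delta_k\mathbf n_k\|\le E_k/4+\eta .$$
Up to a rounding error of at most $\eta$, the new error equals
$$(y_i-\tilde y_i)+(I-\Pi_r)\tilde e_i+\Upsilon_r^\top(\Upsilon_r\tilde e_i-\Delta_k\mathbf n_k).$$
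The new error is therefore at most $3E_k/4+4\eta\le E_k$, which closes the induction. After correction $K$, estimates (2.2) and (2.8) bound the error by $c_1E_K+\eta\le2c_1E_K$.

For the size of the record, (2.2) gives $\|\tilde e_i\|\le c_1qE_k+2\eta$ before correction $k$. Hence $\|\mathbf n_k\|\le5c_1q\sqrt r$. An integer $n$ has a self-delimiting code with at most $2\log_2(1+|n|)+2$ bits. By concavity of the logarithm, $\mathbf n_k$ takes at most $r\big(2\log_2(1+5c_1q)+2\big)$ bits. Each time index takes $O(\log n_t)$ bits. □

### 4.2. Short windows

Consider a time window $a<i\le b$ and input vectors $\check u_a$ and $\check p_{b+1}$. Let $\check u_i$ and $\check p_i$ be their exact continuations by the state equation and (2.5). We want $\check p_{a+1}$ and the contribution of the window to (2.6).

The *tile procedure* partitions $\mathbb R^d$ into half-open cubes of integer side $D$. It treats the cubes $Q$ that contain an index one after another, as follows.

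1. Let $\mathcal I$ be the set of indices in the concentric cube of side $3D$.
2. Restrict the inputs to $\mathcal I$. Solve the state and adjoint equations over the window in the rows of $\mathcal I$, with all other entries held at zero.
3. For the indices $j$ in $Q$, copy the adjoint entry at time $a+1$ to the output. Add their summands to (2.6) during the adjoint solve.

The following lemma is proved in Appendix B.

**Lemma 4.2.** *There is $C_2=C_2(c_0,d)$ with the following property. Let $0<\epsilon'\le1$, $b-a\le W$ and $\|\check u_a\|,\|\check p_{b+1}\|\le\Lambda$. Choose*
$$D=\big\lceil C_2(1+\nu W)\log_2(N/\epsilon')\big\rceil,\qquad \delta\le\epsilon'N^{-C_2}.$$
*Then the tile procedure returns $\check p_{a+1}$ and the gradient contribution with errors at most $\epsilon'$. If also $D\lesssim h^{-5/6}$, it can be run with $Cn_s$ stored numbers and $C(b-a)$ units of work.*

### 4.3. The gradient routine and the main theorem

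Given $0<\epsilon\le1$, put
$$\ell=\log_2(N/\epsilon),\qquad \epsilon'=\epsilon N^{-C_1},$$
where $C_1=C_1(c_0,d)$ is fixed in the proof below. There are two variants.

- *Tile variant*, used if $\nu\le h^{-1/6}$ and $\ell\le8h^{-1/3}$: set $q=2$ and $w_0=\lceil8h^{-1/6}/\nu\rceil$.
- *Backward variant*, used otherwise: set $q=\lceil(2+\nu)^{1/4}\rceil$ and $w_0=\lceil2q^2/\nu\rceil$.

Let $K$ be the least integer with $E_K\le\epsilon'/(4c_1^2n_t)$. Since $q,\Lambda,n_t\le N^C$,
$$K\log q\lesssim\ell .\tag{4.2}$$
For $m\ge0$ define
$$\chi_m=\nu w_m/q^2,\qquad \beta_m=\lceil\chi_m^{d/4}\rceil,\qquad w_{m+1}=\beta_mw_m,\qquad W_m=Kw_m .\tag{4.3}$$
In both variants $\chi_0\ge2$, so $\beta_m\ge2$. A window of level $m$ has length $W_m$, and $\beta_m$ such windows form one of level $m+1$. Let $L$ be the least index with $W_L\ge n_t$. Then $L\le1+\log_2n_t\le n_t$.

Finally, let $\delta$ be the largest power of two for which $\eta\le E_K/16$ and
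$$\delta\le\epsilon'N^{-C_2}\ \ \text{(tile variant)},\qquad (1+c_1\nu)^{W_0}\eta\le\epsilon'/4\ \ \text{(backward variant)}.\tag{4.4}$$

**Algorithm 3** (Sweep$(m,a)$). Here $a<n_t$ is a nonnegative multiple of $W_m$, and $b=\min\{a+W_m,n_t\}$. All calls share one adjoint vector and one gradient accumulator.

1. If $a\le W_m$, start from $u_0$ at time $0$. Otherwise replay the record made for this call, which gives a starting vector at time $a-W_m$.
2. If $m\ge1$:
   - Run forward to time $b$. Along the way, treat each multiple $a'$ of $W_{m-1}$ with $a\le a'<b$ and $a'\ge2W_{m-1}$. Make its record by applying Algorithm 2 with $w=w_{m-1}$ from time $a'-2W_{m-1}$ to time $a'-W_{m-1}$.
   - Discard the state vectors.
   - Call Sweep$(m-1,a')$ for all multiples $a'$ of $W_{m-1}$ in $[a,b)$, in decreasing order. Then delete the records.
3. If $m=0$, advance the adjoint through $a<i\le b$ and add the contribution to (2.6):
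   - In the tile variant, run forward to time $a$ and apply the tile procedure with $W=W_0$.
   - In the backward variant, run forward to time $b$. Generate the states at times $b-1,\dots,a+1$ by inverse steps, alongside the adjoint steps.

The intervals recorded in Step 2 do not overlap. They lie within the forward run because $W_m\ge2W_{m-1}$. We define $\mathbf g_\epsilon(z)$ as the result of Sweep$(L,0)$, started with zero adjoint and zero accumulator.

**Theorem 4.3.** *Let Assumption 2.1 hold, let $z\in Z_0$, and adopt the conventions of Section 2.2. Then $\|\mathbf g_\epsilon(z)-\nabla\hat f(z)\|\le\epsilon$. The computation uses words of at most $C\ell$ bits and, apart from the accumulator, at most $Cn_s\ell$ bits of storage. Its work is at most*
$$Cn_t\log\Big(2+\frac{\log n_s}{\log(2+\nu)}\Big)\tag{4.5}$$
*units. If $\ell\le8h^{-1/3}$, its work is at most $Cn_t$ units.*

**Proof.** *Step I: Accuracy of the states.* Associate with each call the exact trajectory $y$ from its starting vector. We claim that on level $m$, from the starting time onward,
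$$\|y_i-u_i\|\le2c_1^2E_K(L-m)\le\epsilon'/2 .$$
This is clear for calls that start from $u_0$. If it holds for some call, then $\|y_i\|\le\Lambda$, so Lemma 4.1 applies to its records. Each replayed starting vector is thus within $2c_1E_K$ of $y$. Now (2.2) gives the claim on the next level.

We define vectors $\check u_i$ on each window of level $0$. In the tile variant they are the exact continuation of the computed state at time $a$, and they differ from $y_i$ by at most $c_1\eta\le\epsilon'/2$. In the backward variant they are the computed states. By (2.4) and (4.4), these differ from $y_i$ by at most
$$(1+c_1\nu)^{W_0}(\eta+n_t\delta)\le\epsilon'/2 .$$
In both cases $\|\check u_i-u_i\|\le\epsilon'$.

*Step II: Accuracy of the gradient.* The windows of level $0$ are visited from last to first. In the backward variant, let $\check p_i$ be the computed adjoints. In the tile variant, let them be the exact continuation of the incoming adjoint on each window. Suppose that the incoming adjoints met so far have norm at most $\Lambda$, so that Lemma 4.2 applies.

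Then $\check p_i$ satisfies (2.5) at the states $\check u_i$ with a defect of at most $N^C\epsilon'$. By Assumption 2.1(d), the true adjoint satisfies the same equations with a defect of at most $N^C\epsilon'$. Lemma 2.2(i), applied in reversed time with $\gamma=0$, gives $\|\check p_i-p_i\|\le N^C\epsilon'$.

These exponents do not depend on $C_1$. For large $C_1$, the next incoming adjoint therefore has norm at most $\Lambda$, and the estimate extends to all windows by induction. Substitution in (2.6) bounds the gradient error by $N^C\epsilon'$. We fix $C_1$ so that this is at most $\epsilon$.

*Step III: Word length.* In the backward variant we have $w_0\log(1+c_1\nu)\lesssim\log q$. Indeed, if $\nu<1$, then $q=2$ and $w_0\le9/\nu$. If $\nu\ge1$, then $q^2\le7\sqrt\nu$, $w_0\le14$ and $\nu\le q^4$. By (4.2), it follows that $W_0\log(1+c_1\nu)\lesssim\ell$.

Thus $\log(1/\delta)\lesssim\ell$ in both variants. All vectors that occur have norm at most $N^C$, so words of $C\ell$ bits suffice.

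*Step IV: Storage.* For $m<L$ we have $w_m<n_t$. Consequently,
$$2^{m+1}\le\chi_m\le h^{-2},\qquad r(w_m)\le2(4c_1)^dn_s\chi_m^{-d/2},\qquad \beta_m\le2\chi_m^{d/4}\le2\sqrt{n_s}.$$
At most one call per level is active, and the call on level $m+1$ holds at most $\beta_m$ records. By Lemma 4.1 and (4.2), all records together occupy at most
$$C\ell\sum_{m<L}\beta_m\big(r(w_m)+\log n_t\big)\lesssim\ell\Big(n_s\sum_{m\ge0}2^{-md/4}+\sqrt{n_s}\,\log^2n_t\Big)\lesssim n_s\ell$$
bits. The last step uses $n_t\le n_s^{c_0}$. The counters take $O((L+1)\ell)$ bits. Only the innermost call holds state vectors, and it holds a bounded number of them.

In the tile variant, $\nu w_0\le9h^{-1/6}$. Therefore
$$D\lesssim h^{-1/6}\ell^2\lesssim h^{-5/6},$$
and the storage and work bounds of Lemma 4.2 apply.

*Step V: Work.* A call on level $m$ touches only times in $[a-2W_m,a+W_m]\cap[0,n_t]$. Apart from its recursive calls, it spends a bounded number of units per time. Each level therefore costs at most $Cn_t$ units.

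By (4.3), $\chi_{m+1}\ge\chi_m^{1+d/4}$. If $L\ge1$, this gives
$$(1+d/4)^{L-1}\log\chi_0\le\log\chi_{L-1}\le\tfrac2d\log n_s .$$
In the tile variant $\chi_0\ge2h^{-1/6}$, so $L\lesssim1$. In the backward variant $\chi_0\ge\max\{2,\sqrt\nu/7\}$, so $\log(2+\nu)\lesssim\log\chi_0$. This proves (4.5).

Now let $\ell\le8h^{-1/3}$. Either the tile variant is used, or $\nu>h^{-1/6}$ and (4.5) is at most $Cn_t$. □

We can now state the strengthened form of [1, Th. 4.12] for parabolic problems.

**Theorem 4.4.** *Let the data of (1.1) have locally Lipschitz second derivatives and satisfy Assumption 2.1. Let $\bar x$ solve (2.7) with $\bar z\in Z_0$, and let the selected generalized Jacobians have uniformly bounded inverses near $\bar x$. Run Algorithm 1 with the gradients of Algorithm 3, from $x^0$ close enough to $\bar x$. Then the iterates either reach $\bar x$ or converge to it q-quadratically.*

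*For $x^k\ne\bar x$, put $\ell_k=\log_2\big(2n_sR/\|F(x^k)\|\big)$. Under the conventions of Section 2.2, the following hold with $C=C(c_0,d)$.*

*(i) Iteration $k$ needs at most $Cn_s$ words of $C\ell_k$ bits, and a bounded number of vectors of the size of $x$.*

*(ii) If $\ell_k\le h^{-1/3}$, each gradient and each Hessian-vector product in iteration $k$ costs at most $C$ forward solves.*

*(iii) For every $k$, each of them costs at most $C\log\big(2+\log n_s/\log(2+\tau h^{-2})\big)$ forward solves.*

**Proof.** Theorem 4.3 supplies the gradients required in Section 3, so Proposition 3.1 applies. Its lower bound on $\epsilon$ gives $\ell\le8\ell_k$ for every evaluation in iteration $k$. By (3.1), a Hessian-vector product needs at most two gradients, computed one after the other. The remaining claims follow from Theorem 4.3. □

**Remark 4.5.** (a) A forward simulation already holds one state and takes $n_t$ steps. In this sense (i) and (ii) are optimal up to constants.

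(b) If $R$ is polynomial in $n_s$, then (ii) covers every fixed polynomial accuracy on sufficiently fine meshes. If $\tau\ge h^{2-\theta}$ for a fixed $\theta>0$, for example $\tau=h$, the factor in (iii) is bounded at every accuracy. For smaller steps and $\ell_k>h^{-1/3}$ we prove only the factor $O(\log\log n_s)$.

(c) As in [1], the radius of convergence depends on the problem. The constants here have not been optimized, and we make no claim about performance in double precision.

## 5. Example problem: Quasilinear parabolic control

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz polyhedron. Consider
$$\partial_tu-\nabla\cdot\mathbf a(u,\nabla u,z)+a_0(u,\nabla u,z)=s(t,z)\qquad\text{in }\Omega\times(0,1),\tag{5.1}$$
with natural boundary conditions. The coefficients may also depend measurably on space and arbitrarily on time. We require the following, uniformly in space, time and $z\in Z_0$.

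- The derivatives of $\mathbf a$ and $a_0$ in $(u,\nabla u)$ are bounded, and the derivative of $\mathbf a$ in $\nabla u$ is uniformly positive definite.
- The values and $z$-derivatives of $\mathbf a$ and $a_0$ are bounded at $(u,\nabla u)=0$. All their first derivatives are Lipschitz in $(u,\nabla u)$.

Use implicit Euler in time and continuous piecewise linear elements on shape-regular, quasi-uniform meshes. With the nodal basis $\phi_j$, identify $v\in\mathbb R^{n_s}$ with $v_h=h^{-d/2}\sum_jv_j\phi_j$. Take
$$f_i(u,z)=\tfrac\tau2\|u-u_{{\rm d},i}\|_{\mathbf M}^2+\tau\psi(z).$$
Suppose that $n_t$, $u_0$, $u_{{\rm d},i}$, $\nabla\psi$, the load vectors of $s$ and their $z$-derivatives are bounded by a fixed power of $n_s$.

**Proposition 5.1.** *In this setting, if $\tau$ is below a mesh-independent threshold, Assumption 2.1 holds with $c_0$ independent of $h$ and $\tau$, and with $R$ polynomial in $n_s$.*

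**Proof.** Here $c$ denotes mesh-independent constants. The norms $\|v\|$ and $\|v_h\|_{L^2}$ are uniformly equivalent. The matrix $d_uA_i$ represents a bilinear form with bounded coefficients and uniformly elliptic principal part. Gårding's inequality and the inverse inequality give (a), with $\|v\|_V$ a fixed multiple of $\|v_h\|_{H^1}$.

For (c), let $\xi_j$ be the $j$th vertex divided by the largest element diameter, and split the quadratic form in $f_i$ by rows. Condition (d) follows from $\|v_h\|_{W^{1,\infty}}\le ch^{-1-d/2}\|v\|$.

For (b), take $\Upsilon_r=I$ if $r\ge n_s$. Otherwise cover $\overline\Omega$ by at most $r$ half-open grid cubes of side $H=cr^{-1/d}$, where $c$ is so large that $H$ exceeds every element diameter. The rows of $\Upsilon_r$ are the normalized indicator vectors of the nonempty vertex sets of these cubes.

Let $\bar v$ be an $H^1(\mathbb R^d)$ extension of $v_h$ with $\|\bar v\|_{H^1}\le c\|v_h\|_{H^1}$. For a cube $Q$, let $\bar v_Q$ be its mean over the tripled cube $3Q$. Norm equivalence on the elements and Poincaré's inequality give
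$$\sum_{j\text{ in }Q}|v_j-h^{d/2}\bar v_Q|^2\le c\|\bar v-\bar v_Q\|_{L^2(3Q)}^2\le cH^2\|\nabla\bar v\|_{L^2(3Q)}^2 .$$
The vector $\Pi_rv$ is the best approximation of $v$ that is constant on each cube. Summing over $Q$ proves (b). □

The initial measure control problem of [1, Sec. 5] fits this setting. After rescaling time, take $u_0=0$ and let the measure, divided by $\tau$, act as the source in the first step. Invertibility of the generalized Jacobians remains a hypothesis, as it is in [1].

The last example shows that the algorithm of [1] admits no comparable storage bound on this class.

**Example 5.2.** Let $\mathbf A$ be the stiffness matrix of the Laplacian, $n=\min\{n_s,n_t\}$ and $\sigma=(n_t+h^{-2})^{-1}$. Let $\bar u_i$ be $\sigma$ times the $i$th unit vector for $1\le i\le n$, and zero otherwise. The sources
$$s_i=\tau^{-1}\mathbf M(\bar u_i-\bar u_{i-1})+\mathbf A\bar u_i$$
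are uniformly bounded. Take a scalar control in $Z_0=(1/2,2)$, and set
$$u_0=0,\qquad A_i(u,z)=\mathbf Au-zs_i,\qquad u_{{\rm d},i}=\bar u_i,\qquad \psi(z)=\tfrac12(z-1)^2 .$$
Then $u_i=z\bar u_i$, the solution is $\bar z=1$, and the trajectory matrix $\mathbf U$ has $n$ singular values of size at least $\sigma/2$.

By Lemma 2.2(i), an approximation $\widetilde{\mathbf U}$ whose state residual has Euclidean norm $\varrho$ satisfies $\|\widetilde{\mathbf U}-\mathbf U\|_F\lesssim n_t\varrho$. The test $\varrho\le\|\widetilde F\|^{1+\beta}$ of [1, Alg. 2] therefore forces $\operatorname{rank}\widetilde{\mathbf U}=n$ once $\|\widetilde F\|\le n_s^{-C}$. The two factors of the sketch then hold at least $n(n_s+n_t)\ge n_sn_t$ numbers. Theorem 4.4 needs $O(n_s)$.

## Appendix A. Proof of Lemma 2.2

Replace all matrices by their principal submatrices on $\mathcal I$. This preserves (2.1) and the spectral bounds on $\mathbf M$.

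(i) Let $X$ be $\mathbf M$ or $B_i$, and write $X^G=GXG^{-1}$. The entries of $X^G-X$ are
$$X_{jj'}\big(e^{\gamma(\varphi(\xi_{j'})-\varphi(\xi_j))}-1\big).$$
They have modulus at most $2\gamma\|X\|$, and each row and column has at most $3^dc_0$ nonzero entries. Hence $\|X^G-X\|\lesssim\gamma\|X\|$. For small $\gamma_0$, it follows that $\|(\mathbf M^G)^{-1}\|\le2c_0$. It also follows that
$$T_i:=\tau(\mathbf M^G)^{-1}B_i^G-\tau\mathbf M^{-1}B_i$$
has norm at most $C\gamma\nu\le1/(4n)$ with respect to $\|\cdot\|_{\mathbf M}$.

The recursion now reads
$$(I+\tau\mathbf M^{-1}B_i+T_i)\,Ge_i=Ge_{i-1}+(\mathbf M^G)^{-1}G\rho_i .$$
Taking the $\mathbf M$-inner product with $Ge_i$ and using (2.1), we get
$$\Big(1-c_0\tau-\frac1{4n}\Big)\|Ge_i\|_{\mathbf M}\le\|Ge_{i-1}\|_{\mathbf M}+C\|G\rho_i\| .$$
Since $c_0\tau\le1/4$ and $n\tau\le1$, we have $(1-c_0\tau-1/(4n))^{-n}\le e^{2c_0+1/2}$. Iterating the inequality proves (i).

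(ii) Testing the recursion with $e_i$ gives
$$\|e_i\|_{\mathbf M}^2-\|e_{i-1}\|_{\mathbf M}^2+2\tau\|e_i\|_V^2\le2c_0\tau\|e_i\|_{\mathbf M}^2 .$$
Sum over $i$ and apply (i) with $\gamma=0$. □

## Appendix B. Proof of Lemma 4.2

*Accuracy.* Fix a cube $Q$. Put $\varphi=\operatorname{dist}_\infty(\cdot,Q)$ and $\gamma=\gamma_0/(1+\nu W)$, and let $G$ be the corresponding weight. Write
$$\zeta=e^{-\gamma D}+\delta .$$
We may assume $D\ge3$. Let $\hat u_i,\hat p_i$ be the computed tile vectors. Let $u_i^{\mathcal I},p_i^{\mathcal I}$ be the restrictions of $\check u_i,\check p_i$ to $\mathcal I$, extended by zero. All these vectors have norm at most $N^C$, by Lemma 2.2(i) and Assumption 2.1(d).

Row $j$ of the state and adjoint equations involves only indices within distance $2$ of $\xi_j$. Indices outside $\mathcal I$ have $\varphi\ge D$. Thus $u_i^{\mathcal I}$ and $p_i^{\mathcal I}$ satisfy the tile equations exactly in every row with $\varphi(\xi_j)<D-2$. In the remaining rows the defects are at most $N^C$ and the weights are at most $e^2e^{-\gamma D}$. The computed vectors satisfy the tile equations with defects of at most $N^C\delta$. All defects therefore have weighted norm at most $N^C\zeta$.

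The difference $\hat u_i-u_i^{\mathcal I}$ vanishes at time $a$ and solves the recursion of Lemma 2.2 with averaged Jacobians. Consequently,
$$\|G(\hat u_i-u_i^{\mathcal I})\|\le N^C\zeta .\tag{B.1}$$

The difference $\hat p_i-p_i^{\mathcal I}$ vanishes at time $b+1$. It solves that recursion in reversed time with $B_i=d_uA_i(\hat u_i,z)^\top$. Besides the defects, its right side contains
$$\tau\big(d_uA_i(u_i^{\mathcal I},z)-d_uA_i(\hat u_i,z)\big)^\top p_i^{\mathcal I}+\nabla_uf_i(u_i^{\mathcal I},z)-\nabla_uf_i(\hat u_i,z).$$
By Assumption 2.1(c) and (d), entry $j$ of this vector is bounded by $N^C$ times the largest modulus of an entry of $\hat u_i-u_i^{\mathcal I}$ within distance $2$ of $\xi_j$. Over that distance the weights change by a factor of at most $e^2$. So (B.1) and Lemma 2.2(i) give
$$\|G(\hat p_i-p_i^{\mathcal I})\|\le N^C\zeta .$$

The weights are at least $1/e$ at the indices in $Q$ and at their neighbors. Hence the retained adjoint entries and the retained summands of (2.6) have errors of at most $N^C\zeta$. Summing over at most $n_s$ cubes and $n_t$ times preserves a bound of this form. For large $C_2$ it is at most $\epsilon'$.

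*Storage and work.* If $D\lesssim h^{-5/6}$, then $|\mathcal I|\le c_0(3D)^d\lesssim n_s^{5/6}$. We supply the tile states in reverse order by ordinary recursive checkpointing. Split the window into at most $\lceil n_s^{1/6}\rceil$ nearly equal pieces and store the tile state at the start of each. Then treat the pieces from last to first in the same way. Since the routines are deterministic, recomputed states coincide with the original ones.

Because $b-a\le n_s^{c_0}$, the depth of this recursion is at most $\lceil6c_0\rceil$. One tile thus needs $Cn_s^{1/6}|\mathcal I|\lesssim n_s$ numbers and $C(b-a)|\mathcal I|/n_s$ units. Its storage is released before the next tile begins. The only full vectors are the two inputs and the output. Every index belongs to at most $3^d$ of the sets $\mathcal I$, so the total work is at most $C(b-a)$. □
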